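# Sharp parameter thresholds for ansatz expressibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expressibility of a parameterized quantum circuit is measured by its distance from a unitary design, and this distance controls known bounds on cost gradients. Here we determine how many parameters an ansatz needs in order to be expressive. We consider $n$-qubit circuits made of arbitrary fixed gates and rotations $e^{-i\theta V}$ with $V^2=\mathbb 1$. The smallest number of independent angles for which the diamond-norm distance from a 2-design can tend to zero is $(8/3+o(1))n$. For $t$-designs with $t\le n/\log^3 n$ it is $(1+o(1))2nt/h_t$, where $h_t\sim\frac12\log_2 t$ is the entropy of the number of heads in $t$ fair coin tosses. For $t=2$ we also find the thresholds for the state- and Hamiltonian-dependent frame potentials (about $1.413n$), for Pauli rotations interleaved with Clifford gates ($4n$), and for angles shared by $r$ gates each ($4n/\log_2 r$ for large $r$). All of these thresholds are attained by circuits of polynomial size.

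## I. Introduction

A variational quantum algorithm searches over the unitaries generated by a parameterized circuit, called the ansatz. One way to compare ansätze is by their expressibility, that is, by how closely random parameters reproduce the low moments of the Haar measure [1]. Expressibility also bears on training, since circuits that form 2-designs have barren plateaus [2].

Holmes, Sharma, Cerezo and Coles [3] made this link quantitative. They bounded the variance of the cost gradient using three measures of expressibility: one depending on the input state, one on the measured operator, and one given by a diamond norm. They then tuned the expressibility numerically, by changing the depth and by correlating parameters. Both operations change the number of free angles. This raises the question of how many angles are needed to make each measure small, when the rest of the circuit is chosen as well as possible.

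Existing results give orders of magnitude. Local random circuits form approximate $t$-designs at polynomial size [4]. Baer and Haah [5], improving on Ref. [6], showed that $O(nt)$ rotations about freshly sampled Pauli axes suffice, for all $t$ and with multiplicative error. Designs can also be sampled from $O(nt)$ random bits [7, 8], while about $2nt$ bits are necessary [4, 9]. For $t=1$ the quantum one-time pad uses exactly $2n$ bits [10].

However, a continuous angle is not a bit, and its value depends on its generator. Three long evolution times under fixed chaotic Hamiltonians can already produce a design [11], as such Hamiltonians have exponentially many distinct eigenvalues. The generators of an ansatz have only two. For these, frame potentials have been computed for commuting circuits [12]. To our knowledge, the optimal number of angles was not known for any $t\ge2$, nor was it known that $o(nt)$ angles can suffice.

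Here we show that an angle contributes at most $h_t$ bits towards a $t$-design, and that a suitable ansatz extracts essentially all of them. This gives matching upper and lower bounds, including the leading constant. Table I summarizes our results for $t=2$.

| Requirement | Ansatz class | Threshold number of angles |
|---|---|---|
| Induced trace-norm error $\to0$ | general | $4n/3$ |
| All frame potential ratios $\to1$ | general | $2n/\log_2(8/3)\approx1.413n$ |
| Diamond-norm error $\to0$ | general | $8n/3$ |
| Diamond-norm error $\to0$ | Clifford–Pauli | $4n$ |
| Diamond-norm error $\to0$ | $r\to\infty$ gates per angle | $4n/\log_2 r$ |

*Table I. Summary of the main results for $t=2$.*

## II. Preliminaries

### A. General framework

Let $d=2^n$, and take logarithms to base 2. As in Ref. [3], an ansatz with $p$ parameters has the form

$$U(\boldsymbol\theta)=\prod_{j=1}^{p}e^{-i\theta_jV_j}W_j ,\tag{1}$$

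where the $W_j$ are fixed unitaries and the $V_j$ are fixed Hermitian operators with $V_j^2=\mathbb 1$. The angles are independent and uniform on $[0,2\pi)$, and they are the only source of randomness. We call an ansatz *efficient* if it can be implemented with $\mathrm{poly}(n)$ one- and two-qubit gates.

### B. Expressibility

Let $\Phi_t(X)=\mathbb E\,U^{\otimes t}XU^{\dagger\otimes t}$ be the $t$-copy channel of the ansatz, and let $\Phi_t^{\rm Haar}$ be that of the Haar measure. Set

$$\mathcal A_t=\Phi_t^{\rm Haar}-\Phi_t,\qquad \varepsilon_t^\diamond=\|\mathcal A_t\|_\diamond\in[0,2].$$

The measures used in Ref. [3] are $\varepsilon_2^\diamond$ and $\varepsilon^X=\|\mathcal A_2(X^{\otimes2})\|_2$, where $X$ is a state or a Hamiltonian. The latter is related to the operator-dependent frame potential by

$$\mathcal F^{(X)}=\|\Phi_2(X^{\otimes2})\|_2^2=\mathcal F^{(X)}_{\rm Haar}+(\varepsilon^X)^2 .$$

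Following Ref. [3], we compare $\mathcal F^{(X)}$ with its Haar value through their ratio. To treat all cost functions at once we define

$$\mathcal R=\sup_{X=X^\dagger\neq0}\mathcal F^{(X)}/\mathcal F^{(X)}_{\rm Haar}\ \ge1 .$$

### C. Parameter thresholds

We call $p_*$ the *threshold* for a measure if, for every $\delta>0$, the error can tend to zero as $n\to\infty$ with $p\le(1+\delta)p_*$, but cannot with $p\le(1-\delta)p_*$. In statements involving $\delta$, it is understood that $\delta>0$ is arbitrary and fixed, that $n$ is sufficiently large, and that $c>0$ is a constant depending on $\delta$.

We write $h_t$ for the Shannon entropy of the binomial distribution $\mathrm{Bin}(t,1/2)$. Thus $h_1=1$, $h_2=3/2$ and $h_t=\frac12\log t+O(1)$.

## III. Main Results

### A. Thresholds for general ansätze

We begin with the diamond norm. As shown in Appendices B–D, its threshold is $2nt/h_t$.

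**Theorem 1.** *(a) For $t\le d$, every ansatz of the form (1) obeys*

$$\varepsilon^\diamond_t\ \ge\ 2-\frac{p\,h_t}{nt}-\frac{\log 2t}{n}.\tag{2}$$

*(b) For every $t\le n/\log^3n$, there is an efficient ansatz with $p\le(1+\delta)\,2nt/h_t$ and $\varepsilon_t^\diamond\le2^{-cn}$.*

In particular, the threshold for a 2-design is $8n/3$, and for large $t$ it is about $4nt/\log t$. The binomial entropy appears because averaging a rotation over its angle amounts to measuring how many of the $t$ copies have $V_j=-1$ and forgetting the outcome.

*The ansatz.* All upper bounds in this subsection use the circuit

$$U=U_Z(\boldsymbol\theta^{(m+1)})\,W\cdots W\,U_Z(\boldsymbol\theta^{(1)})\,W\,U_Z(\boldsymbol\theta^{(0)}),\qquad U_Z(\boldsymbol\theta)=\prod_{i=1}^Le^{-i\theta_iZ_i}.\tag{3}$$

Here $L$ is a small constant fraction of $n$, and $p=(m+2)L$. The gate $W$ is a random circuit that is sampled once and then held fixed. The alternation between two commuting families is in the spirit of Refs. [11, 13].

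*Removing the reference system.* The diamond norm allows inputs entangled with a reference. For the induced trace norm $\|\mathcal A_t\|_{1\to1}$ the threshold is halved, to $nt/h_t$, in the same range of $t$. We prove this alongside Theorem 1. The lower bound already holds for a single pure input, so $nt/h_t$ is also the threshold for state $t$-designs in trace distance.

*State and Hamiltonian dependence.* The frame potentials are instead governed by the collision probability $3/8$ of $\mathrm{Bin}(2,1/2)$.

**Theorem 2.** *(a) Every ansatz of the form (1) obeys $\mathcal F^{(\rho)}\ge(3/8)^p$ for every pure state $\rho$. Hence $\mathcal R\ge\frac12\,4^n(3/8)^p$.*

*(b) There is an efficient ansatz with $p\le(1+\delta)\,2n/\log(8/3)$ and $\mathcal R\le1+2^{-cn}$.*

The measures of Ref. [3] can therefore disagree completely. With at most $1.42n$ angles, an ansatz can match the Haar frame potential of every state and every Hamiltonian to exponentially small relative error. Yet Eq. (4) below, with $r=1$, forces $\varepsilon_2^\diamond\to2$ whenever $p\le2.52n$.

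*The role of typical outcomes.* Applied to a maximally entangled input, Theorem 2(a) shows that the unitary frame potential $\mathbb E|\mathrm{Tr}\,U^\dagger U'|^4$ is at least $d^4(3/8)^p$. This is exponentially large for $p\le2.82n$. Hence a bound on the frame potential of the ansatz cannot reach $8n/3$. We instead discard atypical measurement outcomes before estimating any norm. This strategy is borrowed from proofs of cutoff at the entropic time for classical random walks [14, 15].

### B. Thresholds for structured ansätze

*Pauli rotations and Clifford gates.* We call an ansatz *Clifford–Pauli* if every $V_j$ is a Pauli operator and every $W_j$ is Clifford. The hardware efficient ansatz of Ref. [3] is of this type once its rotation axes are fixed. In Appendix E we prove the following.

**Theorem 3.** *(a) Every Clifford–Pauli ansatz obeys $\varepsilon_2^\diamond\ge2-\frac{p}{2n}-\frac3n$.*

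*(b) There is an efficient Clifford–Pauli ansatz with $p\le(4+\delta)n$ and $\varepsilon_2^\diamond\le2^{-cn}$.*

Although the Clifford group is an exact 2-design, non-Clifford fixed gates thus save a third of the parameters needed to form one.

*Correlating parameters.* We call an ansatz *$r$-correlated* if each of its $p$ independent angles appears in at most $r$ rotations, placed anywhere in the circuit.

**Theorem 4.** *(a) For $t\le d$, every $r$-correlated ansatz obeys*

$$\varepsilon^\diamond_t\ \ge\ 2-2(rt+1)^p\,t^t\,4^{-nt}.\tag{4}$$

*(b) Let $t$ be fixed and let $r=r(n)\to\infty$ with $r\le\mathrm{poly}(n)$. There is an efficient $r$-correlated ansatz with $p\le(1+\delta)\,2nt/\log r$ and $\varepsilon_t^\diamond\le2^{-cn}$.*

The proof is in Appendices B and D. In the setting of (b), the optimal error falls from $2-o(1)$ to $o(1)$ at $p\sim2nt/\log r$. Correlation alone therefore does not make an ansatz inexpressive. Among circuits with polynomially many rotations, $\Theta(n/\log n)$ angles are necessary and sufficient for an approximate 2-design.

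## IV. Discussion

We have found the number of parameters at which an ansatz can first become expressive. The answer depends on the measure, on whether the fixed gates are Clifford, and on how often each angle is reused.

These thresholds delimit where expressibility bounds on gradients apply. For example, one bound of Ref. [3] has the correction term $4\|H\|_\infty^2\varepsilon_R^\diamond$, where $\varepsilon_R^\diamond$ refers to the circuit up to the differentiated gate. For $\|H\|_\infty=1$, this term can tend to zero only if that part of the circuit has at least $(8/3-o(1))n$ parameters. Staying below a threshold does not guarantee trainability, since barren plateaus have other causes.

Several questions remain. Theorems 1 and 3 concern vanishing error, and we have not shown that the error tends to its maximum of 2 immediately below their thresholds. We have not treated multiplicative error, or $t>n/\log^3n$. Finally, our gate $W$ is efficient but is not claimed to be shallow. It would be useful to know the thresholds when each fixed layer has constant depth.

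# Appendices

We first collect the tools used below. We then prove the lower bounds, construct the fixed gate, and prove the upper bounds. The Clifford–Pauli case is treated last.

## Appendix A: Preliminaries

**Norms.** We write $\|\cdot\|_a$ for Schatten norms and $\|\cdot\|$ for the operator norm. The diamond norm of any linear map is its completely bounded trace norm, which is submultiplicative. For a map $\Psi$ on $D\times D$ matrices, Cauchy–Schwarz gives

$$\|\Psi\|_\diamond\le D\|\Psi\|_{2\to2},\qquad\|\Psi\|_{1\to1}\le\sqrt D\,\|\Psi\|_{2\to2}.\tag{A1}$$

If $\Psi$ is completely positive, then $\|\Psi\|_\diamond=\|\Psi^\dagger(\mathbb 1)\|$. We use $\mathrm{tr}$ for the *normalized* trace, and $\mathrm{tr}_S=d^{-|S|}\mathrm{Tr}_S$ for the normalized partial trace over a set $S$ of tensor factors.

**Binomial entropies.** Let $w_s(k)=2^{-s}\binom sk$ and $\mu_s=-\log\max_kw_s(k)$. Both $h_s$ and $\mu_s$ are nondecreasing in $s$. We need the following three facts:

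$$H(\mathrm{Bin}(s,x))\le h_s\ \ \forall x\in[0,1],\qquad \frac{h_s}s\ge\frac{h_t}t\ \ \text{for }s\le t,\qquad1\le\mu_s\le h_s\le\mu_s+1.\tag{A2}$$

The first is proved in Ref. [16]. For the second, note that $h_s-h_{s-1}$ is the mutual information between the first of $s$ fair bits and their sum. This is nonincreasing by data processing, and $h_0=0$.

For the last inequality, an integer random variable of variance $v$ has entropy at most $\frac12\log[2\pi e(v+\frac1{12})]$ [17]. Since $\max_kw_s(k)\le\sqrt{2/(\pi s)}$, we get $h_s-\mu_s\le\frac12\log[e(1+\frac1{3s})]<1$.

**Standard results.** We use the following.

- *Entropy continuity* [18]. States in dimension $D$ obey $|S(\omega)-S(\omega')|\le\frac12\|\omega-\omega'\|_1\log D+1$.
- *Noncommutative Khintchine inequality* [19]. For independent standard Gaussians $\xi_i$, rectangular matrices $C_i$ and an integer $q\ge1$,

$$\mathbb E\Big\|\sum_i\xi_iC_i\Big\|_{2q}^{2q}\le(2q)^q\Big(\Big\|\sum_i|i\rangle\otimes C_i\Big\|_{2q}^{2q}+\Big\|\sum_i\langle i|\otimes C_i\Big\|_{2q}^{2q}\Big).\tag{A3}$$

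  The case of complex Gaussians follows from the real case with coefficients $C_i/\sqrt2$ and $\mathrm iC_i/\sqrt2$.
- *Random circuits* [4]. For $k\le\mathrm{poly}(n)$, local random circuits of size $\mathrm{poly}(n,k,\log1/\epsilon)$ reproduce, to error $\epsilon$, the Haar average of every monomial of degree $k$ in the entries of $W$ and degree $k$ in their conjugates.

**Contractions.** Let $\pi_{a,b}(G)=G^{\otimes a}\otimes\bar G^{\otimes b}$. We call its first $a$ factors kets and the others bras. Let $E_{ij}$ project ket $i$ and bra $j$ onto $|\phi\rangle=d^{-1/2}\sum_x|xx\rangle$. Let $Q_{a,b}$ project onto the common kernel of all $E_{ij}$, with $Q_{a,0}=\mathbb 1$. These projectors commute with $\pi_{a,b}(U)$ for unitary $U$.

We identify the superoperator $X\mapsto U^{\otimes s}XU^{\dagger\otimes s}$ with $\pi_{s,s}(U)$, and write $Q_s=Q_{s,s}$. Then $E_{ii}$ is the completely depolarizing channel $\mathcal D$ on copy $i$.

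A *diagram with $u$ contractions* is a map $\sigma=\tau E_{11}\cdots E_{uu}\tau'$, where $\tau$ and $\tau'$ permute the kets and, separately, the bras. There are at most $(2s)!$ diagrams. Since $\tau$ and $\tau'$ multiply on the left and right by permutation matrices, they preserve all the norms above and commute with $\mathcal A_s$. Hence $\|\sigma\|_\diamond=1$ and, with $\mathcal A_0=0$,

$$\mathcal A_s\sigma=\tau\,(\mathcal D^{\otimes u}\otimes\mathcal A_{s-u})\,\tau'.\tag{A4}$$

**Lemma 1.** *Let $2t\le d$ and $\Lambda=1+(2t)!\,(4t)^t$. For $1\le s\le t$ we have $\mathbb 1-Q_s=\sum_\sigma c_\sigma\sigma$, where the sum is over diagrams with $u\ge1$ and $\sum_\sigma|c_\sigma|\le\Lambda-1$. Consequently $\|Q_s\|_\diamond\le\Lambda$, and every ansatz obeys*

$$\|\mathcal A_t\|_\diamond\le t\Lambda^t\max_{s\le t}\|\Phi_sQ_s\|_\diamond .\tag{A5}$$

*Equation (A5) also holds with $\|\cdot\|_{1\to1}$ on both sides.*

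*Proof.* The projector $\mathbb 1-Q_s$ is a polynomial in $\sum_{ij}E_{ij}$ without constant term. Every nonempty product of the $E_{ij}$ is a multiple of a diagram with $u\ge1$, which gives the expansion.

A diagram $\sigma$ pairs up its $4s$ input and output indices. Its matrix elements are $d^{-u}$ times a Kronecker delta for each pair. Assign disjoint sets of basis labels to the $2s$ pairs: one label to each pair joining input to output, and $\lfloor d/2s\rfloor$ labels to each other pair. Define unit vectors $|{\rm in}\rangle$ and $|{\rm out}\rangle$ by placing the assigned basis state at both ends of each pair of the first kind, and the maximally entangled state over the assigned labels on each pair of the second kind. Then

$$\langle{\rm out}|\sigma|{\rm in}\rangle=(\lfloor d/2s\rfloor/d)^u\ge(4s)^{-s}.$$

Every other diagram joins two indices with disjoint label sets, and so gives zero. As $\|\mathbb 1-Q_s\|\le1$, it follows that $|c_\sigma|\le(4s)^s$.

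Next, $\Phi_s^{\rm Haar}$ projects onto the span of the permutation matrices, each of which lies in the range of some $E_{ij}$. Thus $\mathcal A_sQ_s=-\Phi_sQ_s$. By Eq. (A4), in either norm,

$$\|\mathcal A_s\|\le\|\Phi_sQ_s\|+\Lambda\max_{s'<s}\|\mathcal A_{s'}\|.$$

Induction on $s$ gives Eq. (A5). ∎

## Appendix B: Lower bounds

### 1. Proof of Theorem 1(a)

Feed the ansatz $t$ copies of a pure state, possibly entangled with a reference. Just before the $j$th rotation, the averaged state has the form $\omega=\mathbb E\,\psi^{\otimes t}$ with $\psi$ pure. Averaging over $\theta_j$ applies the pinching $\mathcal P$ onto the eigenspaces of the sum of $V_j$ over the $t$ copies.

The entropy increase is a relative entropy (compare Ref. [20]), so joint convexity gives

$$S(\mathcal P\omega)-S(\omega)=D(\omega\|\mathcal P\omega)\le\mathbb E\,D(\psi^{\otimes t}\|\mathcal P\psi^{\otimes t})=\mathbb E\,S(\mathcal P\psi^{\otimes t})\le h_t .$$

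The last step holds because the spectrum of $\mathcal P\psi^{\otimes t}$ is a binomial distribution. Fixed gates preserve entropy, so the final state has entropy at most $ph_t$.

Now take the input $\phi^{\otimes t}$. By Schur–Weyl duality, the nonzero eigenvalues of the Haar output $\omega_{\rm Haar}$ are $f_\lambda/(d^td_\lambda)$. Here $\lambda$ is a partition of $t$, and $f_\lambda$ and $d_\lambda$ are the dimensions of the corresponding representations of the symmetric and unitary groups. The hook content formula gives $d_\lambda/f_\lambda\ge\binom dt\ge(d/t)^t$. Therefore

$$\|\omega_{\rm Haar}\|\le t^td^{-2t}.\tag{B1}$$

Entropy continuity now yields $2nt-t\log t-ph_t\le nt\,\varepsilon_t^\diamond+1$, which implies Eq. (2). ∎

*Without a reference.* For a pure input, the Haar output is uniform on the symmetric subspace and has entropy at least $nt-t\log t$. The same argument gives $\|\mathcal A_t\|_{1\to1}\ge2-2ph_t/(nt)-2\log(2t)/n$.

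### 2. Proof of Theorem 2(a)

We have $\mathcal F^{(\rho)}=\mathbb E|\langle\psi|\psi'\rangle|^4$, where $\psi$ and $\psi'$ are produced with independent parameters. Fixed gates preserve the overlap. Before a rotation, split the overlap as $z_++z_-$ according to the eigenspaces of $V_j$. The rotation changes it to $z_+e^{i\varphi}+z_-e^{-i\varphi}$ with $\varphi$ uniform, and

$$\mathbb E_\varphi|z_+e^{i\varphi}+z_-e^{-i\varphi}|^4=|z_+|^4+4|z_+z_-|^2+|z_-|^4\ge\tfrac38(|z_+|+|z_-|)^4 .$$

To check the inequality, normalize $|z_+|+|z_-|=1$. The middle expression is then $1-4y+6y^2$ with $y=|z_+z_-|\le1/4$, and it is smallest at $y=1/4$.

Each rotation thus multiplies $\mathcal F^{(\rho)}$ by at least $3/8$. The bound on $\mathcal R$ follows from $\mathcal F^{(\rho)}_{\rm Haar}=2/[d(d+1)]$. ∎

### 3. Proof of Theorem 4(a)

The output vector for the input $\phi^{\otimes t}$ is a trigonometric polynomial with at most $rt+1$ frequencies in each angle. It therefore stays in a fixed subspace of dimension at most $(rt+1)^p$. By Eq. (B1), $\omega_{\rm Haar}$ has weight at most $(rt+1)^pt^td^{-2t}$ on this subspace. This proves Eq. (4). ∎

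## Appendix C: Construction of the fixed gate

### 1. A norm bound for one Haar unitary

We compare a Haar unitary with Gaussian matrices, as in Ref. [21], and then iterate the Khintchine inequality, as in Refs. [22, 23]. The point of the following lemma is that $A$ and $B$ enter the bound only through their full traces. All partial traces are taken of the larger projectors $\hat A$ and $\hat B$.

**Lemma 2.** *Let $\pi=\pi_{a,b}$, $Q=Q_{a,b}$, $N=a+b$ and $q=n+1$. Let $A\le\hat A$ and $B\le\hat B$ be orthogonal projectors, with $\hat A$ and $\hat B$ in the linear span of $\{\pi(U):U\text{ unitary}\}$. Set*

$$\kappa=\max\Big\{\mathrm{tr}A,\ \mathrm{tr}B,\ \max_{\emptyset\ne S\subsetneq[N]}\|\mathrm{tr}_{S^c}\hat A\|\,\|\mathrm{tr}_S\hat B\|\Big\}.$$

*Then, for Haar random $W$,*

$$\big(\mathbb E\|A\,\pi(W)\,Q\,B\|_{2q}^{2q}\big)^{1/2q}\le(4e^2Nq)^{N/2}\sqrt\kappa .$$

*Proof.* Let $G_1,\dots,G_N$ be independent $d\times d$ matrices with independent complex Gaussian entries of variance $1/d$. Put

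$$\Gamma=G_1\otimes\cdots\otimes G_a\otimes\bar G_{a+1}\otimes\cdots\otimes\bar G_N .$$

*Step 1: independent Gaussians.* Fix matrices $X$ and $Y$. Applying Eq. (A3) to each of the $N$ factors in turn gives

$$\mathbb E\|X\Gamma Y\|_{2q}^{2q}\le(2q)^{qN}\sum_{S\subseteq[N]}\|F_S\|_{2q}^{2q}.$$

Here, with multi-indices $I,J\in[d]^N$,

$$F_S=d^{-N/2}\sum_{I,J}|I_{S^c},J_{S^c}\rangle\langle I_S,J_S|\otimes X|I\rangle\langle J|Y .$$

Up to a reordering of factors, $F_S=d^{-N/2}\,\mathsf X\otimes\mathsf Y$, where

$$\mathsf X=\sum_I|I_{S^c}\rangle\langle I_S|\otimes X|I\rangle,\qquad \mathsf Y=\sum_J|J_{S^c}\rangle\langle J_S|\otimes\langle J|Y.$$

These satisfy $\mathsf X^\dagger\mathsf X=\mathrm{Tr}_{S^c}X^\dagger X$ and $\mathsf Y\mathsf Y^\dagger=\mathrm{Tr}_SYY^\dagger$. In particular, $F_S$ has rank at most $d^N$. Since there are $2^N$ subsets and $2d=2^q$, we obtain

$$\big(\mathbb E\|X\Gamma Y\|_{2q}^{2q}\big)^{1/q}\le(4q)^N\max_{S\subseteq[N]}\|\mathrm{tr}_{S^c}X^\dagger X\|\,\|\mathrm{tr}_SYY^\dagger\| .\tag{C1}$$

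*Step 2: a single Gaussian.* Let $G=N^{-1/2}\sum_iG_i$, which has the same law as $G_1$, and write $G_i=N^{-1/2}G+G_i'$. The $G_i'$ are jointly circular Gaussian and independent of $G$.

Expand $\Gamma$ and average over the $G_i'$ by Wick's theorem. The only nonzero pairings join a ket $i$ to a bra $j$, and each contributes the tensor factor $\mathbb E\,G_i'\otimes\bar G_j'=-E_{ij}/N$. Since $QE_{ij}=0$,

$$\mathbb E[Q\Gamma\mid G]=N^{-N/2}Q\,\pi(G).$$

*Step 3: the polar decomposition.* Write $G=W|G|$, so that $W$ is Haar distributed and independent of $|G|$. Let $M=\mathbb E\,\pi(|G|)$. By unitary invariance, $M$ commutes with every $\pi(U)$, and hence with $\hat B$.

We claim that $M\ge e^{-N}\mathbb 1$. The variable $d^d|\det G|^2$ is distributed as a product of independent Gamma variables of shapes $k=1,\dots,d$, whose logarithms have means at least $\ln k-1$. By invariance, $\mathbb E\ln|G|=\zeta\mathbb 1$, where

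$$\zeta\ge\frac{\ln d!-d-d\ln d}{2d}\ge-1.$$

For any unit vector $v$, Jensen's inequality gives $\langle v|M|v\rangle\ge\exp\mathbb E\langle v|\ln\pi(|G|)|v\rangle=e^{N\zeta}$. This proves the claim.

*Step 4: conclusion.* Put $X=AQ$ and $Y=M^{-1}B$. Steps 2 and 3 give

$$A\,\pi(W)\,QB=N^{N/2}\,\mathbb E[X\Gamma Y\mid W].$$

As $Q$ commutes with $\hat A$, we have $X^\dagger X\le\hat A$ and $\mathrm{tr}X^\dagger X\le\mathrm{tr}A$. Similarly, $YY^\dagger\le e^{2N}\hat B$ and $\mathrm{tr}\,YY^\dagger\le e^{2N}\mathrm{tr}B$. Hence the maximum in Eq. (C1) is at most $e^{2N}\kappa$. The conditional Jensen inequality completes the proof. ∎

### 2. Application to a layer of rotations

Consider $s$ copies of the layer $U_Z$ in Eq. (3). The *charge* of a computational basis vector is the tuple $k\in\{0,\dots,s\}^L$, where $k_i$ counts the copies whose $i$th qubit equals 1. Let $\Pi_k$ project onto charge $k$, so that

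$$\mathrm{tr}\,\Pi_k=w(k):=\prod_{i=1}^Lw_s(k_i).$$

Averaging over the layer gives the channel $\mathcal P(X)=\sum_k\Pi_kX\Pi_k$. Given a set $\mathcal T_s$ of retained charges, define

$$\tilde{\mathcal P}(X)=\sum_{k\in\mathcal T_s}\Pi_kX\Pi_k,\qquad\beta_s=\sum_{k\notin\mathcal T_s}w(k).$$

Writing $\mathcal W$ for conjugation by $W^{\otimes s}$, we need to control

$$\lambda_s=\|\tilde{\mathcal P}\mathcal WQ_s\tilde{\mathcal P}\|_{2\to2},\qquad\eta_s=\|(\mathcal P-\tilde{\mathcal P})\mathcal W\mathcal P\|_\diamond .$$

**Lemma 3.** *Let $t,L\le n$, fix $\mathcal T_1,\dots,\mathcal T_t$, and put $K=(2t+2)[8e^2t(n+1)]^t$. There is a circuit $W$ of polynomial size such that, for all $s\le t$,*

$$\lambda_s^2\le K^2\max\Big\{\sum_{k\in\mathcal T_s}w(k)^2,\ 2^{-Lh_s}\Big\},\qquad\eta_s\le K^2\max\{\beta_s,2^{-L}\}.$$

*Proof.* For $\lambda_s$, apply Lemma 2 with $a=b=s$, $A=B=\tilde{\mathcal P}$ and $\hat A=\hat B=\mathcal P$. The projector $\mathcal P$ is an average of the $\pi_{s,s}(U_Z)$, as required, and $\mathrm{tr}\,\tilde{\mathcal P}=\sum_{k\in\mathcal T_s}w(k)^2$.

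In the computational basis, $\mathcal P$ is the indicator that the ket and bra charges agree. Each diagonal entry of $\mathrm{tr}_S\mathcal P$ is thus the probability that $L$ independent signed sums of $|S|$ fair bits take prescribed values. Hence $\|\mathrm{tr}_S\mathcal P\|\le2^{-L\mu_{|S|}}$. For nonempty proper $S\subset[2s]$, Eq. (A2) gives

$$\mu_{|S|}+\mu_{|S^c|}\ge1+\mu_s\ge h_s.$$

So $\kappa$ is at most the first maximum in the statement.

For $\eta_s$, complete positivity gives $\eta_s=\max_k\|\Pi'W^{\otimes s}\Pi_k\|^2$, where $\Pi'=\sum_{k\notin\mathcal T_s}\Pi_k$. Apply Lemma 2 with $a=s$, $b=0$, $A=\Pi'$, $\hat A=\mathbb 1$ and $B=\hat B=\Pi_k$. This is allowed because $\Pi_k$ is a Fourier coefficient of $U_Z^{\otimes s}$. Since $\|\mathrm{tr}_S\Pi_k\|\le2^{-L}$ for nonempty $S$, we get $\kappa\le\max\{\beta_s,2^{-L}\}$.

We have used Lemma 2 at most $2(t+1)^q$ times, where $q=n+1$. Divide each quantity $\|\cdot\|_{2q}^{2q}$ by the bound just obtained for its mean, and call the sum $\Sigma(W)$. Its Haar mean is at most $2(t+1)^q$.

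The function $\Sigma$ is a combination of balanced monomials of degree at most $2tq$ in $W$ and in $\bar W$, whose coefficients have total magnitude at most $2^{\mathrm{poly}(n)}$. For a local random circuit of suitable polynomial size, its mean is therefore at most $4(t+1)^q$. With probability at least $1/2$, such a circuit has $\Sigma\le8(t+1)^q\le(2t+2)^{2q}$. Taking $2q$th roots of the individual terms proves the lemma. ∎

## Appendix D: Upper bounds

Fix $\gamma\in(0,1/3]$, small compared with $\delta$. Unless stated otherwise, $L=\lfloor\gamma n\rfloor$. For the ansatz (3) we have $\Phi_s=(\mathcal P\mathcal W)^{m+1}\mathcal P$. Both $\mathcal P$ and $\mathcal W$ commute with $Q_s$.

### 1. Proof of Theorem 1(b)

Take $m=\lceil(1+3\gamma)\,2nt/(Lh_t)\rceil$. Since $h_t\le t$,

$$p=(m+2)L\le(1+5\gamma)\,2nt/h_t .$$

*Choice of charges.* Choose $s_0$ with $\gamma h_{s_0}\ge1$, and $t_0$ with $h_{t_0}/t_0\le1/s_0$. Both depend only on $\gamma$. For $s\le t$ set

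$$\mathcal T_s=\{k:w(k)\le2^{-Lg_s}\},\qquad g_s=\begin{cases}(1-\gamma)h_s&\text{if }t\le t_0,\\ \mu_s&\text{if }t>t_0.\end{cases}$$

In both cases,

$$2/3\le g_s\le h_s,\qquad g_s\ge(1-\gamma)\,s\,h_t/t .\tag{D1}$$

For $t\le t_0$ this follows directly from Eq. (A2). For $t>t_0$, use $\mu_s\ge h_s-1\ge(1-\gamma)h_s$ when $s\ge s_0$, and $\mu_s\ge1\ge sh_t/t$ when $s<s_0$.

Take $W$ from Lemma 3. As $\sum_{k\in\mathcal T_s}w(k)^2\le2^{-Lg_s}$, we have $\lambda_s\le K2^{-Lg_s/2}$.

Let $\eta=\max_s\eta_s$. If $t>t_0$, every charge is retained and $\eta=0$. If $t\le t_0$, note that under the distribution $w$, the quantity $-\log w(k)$ is a sum of $L$ independent variables in $[0,t_0]$, each with mean $h_s\ge1$. Hoeffding's inequality gives $\beta_s\le e^{-2\gamma^2L/t_0^2}$. Since $K=\mathrm{poly}(n)$ in this case, $\eta\le2^{-\Omega(n)}$.

*Truncation.* Fix $s$, and define $\Psi_0=\mathcal PQ_s$ and $\Psi_j=Q_s\tilde{\mathcal P}\mathcal W\Psi_{j-1}$. The range of each $\Psi_j$ is fixed by both $\mathcal P$ and $Q_s$. Therefore

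$$\mathcal P\mathcal W\Psi_{j-1}-\Psi_j=Q_s\,(\mathcal P-\tilde{\mathcal P})\mathcal W\mathcal P\,\Psi_{j-1}.$$

The right side has diamond norm at most $\Lambda\eta\|\Psi_{j-1}\|_\diamond$. Since $\mathcal P\mathcal W$ is a channel, induction gives $\|\Psi_j\|_\diamond\le\Lambda(1+\Lambda\eta)^j$. Summing the errors,

$$\|\Phi_sQ_s-\Psi_{m+1}\|_\diamond\le\Lambda\big[(1+\Lambda\eta)^{m+1}-1\big].\tag{D2}$$

*Contraction.* As $\tilde{\mathcal P}^2=\tilde{\mathcal P}$, we can write

$$\Psi_{m+1}=Q_s(\tilde{\mathcal P}\mathcal WQ_s\tilde{\mathcal P})^m\mathcal W\mathcal PQ_s.$$

Hence $\|\Psi_{m+1}\|_{2\to2}\le\lambda_s^m$. Put $y=mLg_s/2$. By Eq. (D1), $y\ge(1+3\gamma)(1-\gamma)ns\ge(1+\gamma)ns$ and $y\ge mL/3$. So Eq. (A1) gives

$$\|\Psi_{m+1}\|_\diamond\le K^m2^{ns-y}\le K^m2^{-\gamma y/(1+\gamma)}\le\big(K2^{-\gamma L/4}\big)^m .\tag{D3}$$

Combining Eqs. (A5), (D2) and (D3),

$$\varepsilon_t^\diamond\le t\Lambda^t\big(K2^{-\gamma L/4}\big)^m+t\Lambda^{t+1}\big[(1+\Lambda\eta)^{m+1}-1\big].$$

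The second term vanishes if $t>t_0$. Otherwise $t$, $m$ and $\Lambda$ are bounded in terms of $\gamma$, so it is $2^{-\Omega(n)}$.

For the first term, $\log K$ and $\log\Lambda$ are $O(t\log n)$, and $t\le mh_t\le m\log(t+1)$. Thus

$$\log(t\Lambda^tK^m)=m\cdot O(t\log^2n)=m\cdot o(n),$$

uniformly for $t\le n/\log^3n$. The first term is therefore at most $2^{-\gamma Lm/8}$ for large $n$. ∎

*Without a reference.* For $\|\cdot\|_{1\to1}$, Eq. (A1) replaces $2^{ns}$ by $2^{ns/2}$ in Eq. (D3). The proof then goes through with $m=\lceil(1+3\gamma)nt/(Lh_t)\rceil$, giving $p\le(1+6\gamma)nt/h_t$.

### 2. Proof of Theorem 2(b)

Apply Lemma 3 with $t=2$ and all charges retained. This gives $\lambda_1\le K2^{-L/2}$ and $\lambda_2\le K(3/8)^{L/2}$, and $\|\mathcal A_sQ_s\|_{2\to2}\le\lambda_s^m$. Note also that $\mathcal A_1=\mathcal A_1Q_1$.

Write $X=x\mathbb 1+X_0$ with $X_0$ traceless, and let $f^2=\mathcal F^{(X)}_{\rm Haar}$. The second-moment Haar formula gives

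$$f^2=d^2x^4+\frac{\|X_0\|_2^4}{d^2-1}.$$

Hence $dx^2\le f$ and $\|X_0\|_2^2\le df$. It follows that $\|X^2\|_2\le\|X\|_2^2\le2df$ and $|\mathrm{Tr}X|\,\|X_0\|_2\le df$.

Now expand $\mathcal A_2=\mathcal A_2Q_2+\sum_\sigma c_\sigma\mathcal A_2\sigma$ by Lemma 1, and apply this to $X^{\otimes2}$. The first term has 2-norm at most $2df\lambda_2^m$. By Eq. (A4), diagrams with two contractions contribute zero. A diagram with one contraction gives an operator of 2-norm $d^{-1/2}\|\mathcal A_1(Y)\|_2$, where $Y$ is $X^2$ or $X\,\mathrm{Tr}X$. In both cases the traceless part of $Y$ has 2-norm at most $2df$. Therefore

$$\varepsilon^X/f\le2d\lambda_2^m+2\Lambda\sqrt d\,\lambda_1^m .$$

Choose $m=\lceil(1+\gamma)2n/(L\log\frac83)\rceil$, which is bounded in $n$. Then $d\lambda_2^m\le K^m2^{-\gamma n}$. Since $mL\ge1.4n$, also $\sqrt d\,\lambda_1^m\le K^m2^{-n/5}$. As $K=\mathrm{poly}(n)$, we obtain $\mathcal R\le1+2^{-\Omega(n)}$, with $p\le(1+\gamma)2n/\log\frac83+3\gamma n$. ∎

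### 3. Proof of Theorem 4(b)

Let $\ell=\lfloor\log(r+1)\rfloor$, and let $L$ be the largest multiple of $\ell$ not exceeding $\gamma n$. Split the $L$ rotated qubits into blocks of $\ell$. In each layer, assign one angle $\theta$ to each block, and apply $e^{-i\theta Z}$ exactly $2^i$ times to its $i$th qubit, for $i=0,\dots,\ell-1$. Each angle is used $2^\ell-1\le r$ times.

Read each block as an $\ell$-bit integer. The projector $\mathcal P$ now requires that, in each block, the sum of these integers over the kets equals their sum over the bras. Given all the other factors, this condition leaves at most one choice for the first $L$ bits of any one factor. Thus $\|\mathrm{tr}_S\mathcal P\|\le2^{-L}$ for every nonempty $S$.

Apply Lemma 2 with all four projectors equal to $\mathcal P$, so that $\kappa\le2^{-L}$. The selection argument in Lemma 3 then gives a polynomial-size $W$ with $\|\mathcal P\mathcal WQ_s\mathcal P\|_{2\to2}\le K2^{-L/2}$ for all $s\le t$.

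With $m=\lceil(1+\gamma)2nt/L\rceil$, Eqs. (A1) and (A5) give

$$\varepsilon_t^\diamond\le t\Lambda^tK^m2^{-\gamma nt}=2^{-\Omega(n)}.$$

The number of angles is $(m+2)L/\ell\le(1+3\gamma)2nt/\ell$, and $\ell/\log r\to1$. ∎

## Appendix E: Clifford–Pauli ansätze

### 1. Reduction to a random walk

Commuting the Clifford gates to the end leaves a product of Pauli rotations followed by one fixed unitary, which does not affect $\varepsilon_2^\diamond$. Label the Hermitian Pauli operators as $P_x\propto X^{x'}Z^{x''}$, where $x=(x',x'')\in\mathbb F_2^{2n}$. Let $v_1,\dots,v_p$ label the generators.

Define the quadratic form $\chi(x)=x'\cdot x''$ and the symplectic form $[x,v]=\chi(x+v)+\chi(x)+\chi(v)$. The two level sets of $\chi$ have sizes $d(d\pm1)/2\ge d^2/4$.

The Bell states $|\phi_x\rangle=(P_x\otimes\mathbb 1)|\phi\rangle$ form a basis of the two copies. Since $P_x^T=(-1)^{\chi(x)}P_x$, the state $|\phi_x\rangle$ has swap eigenvalue $(-1)^{\chi(x)}$, and

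$$(P_v\otimes P_v)|\phi_x\rangle=(-1)^{\chi(x+v)+\chi(x)}|\phi_x\rangle .$$

Call $v$ *active* at $x$ if $\chi(x+v)=\chi(x)$. If $v$ is inactive, the two-copy rotation about $P_v$ fixes $|\phi_x\rangle$. If it is active, the rotation acts as $e^{-2i\theta P_v}\otimes\mathbb 1$, and averaging gives the equal mixture of $\phi_x$ and $\phi_{x+v}$.

On Bell states the ansatz is therefore a random walk, which at step $j$ adds $v_j$ with probability $1/2$ if $v_j$ is active. Let $\nu_x$ be its final distribution when started from $x$. The Haar channel instead produces the uniform distribution $\mathsf u_x$ on the level set containing $x$. Thus

$$\varepsilon_2^\diamond\ge\max_x\|\nu_x-\mathsf u_x\|_1 .\tag{E1}$$

Equality holds if the $v_j$ span $\mathbb F_2^{2n}$. Indeed, conjugation by $P_{v_j}^{\otimes2}$ commutes with every averaged Pauli rotation and is absorbed by the $j$th one. So $\mathcal A_2$ is unchanged by first averaging over all conjugations by $P_v^{\otimes2}$, and this average is the dephasing channel in the Bell basis.

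### 2. Proof of Theorem 3(a)

We may delete the generators with $v_j=0$. The uniform distribution on $\mathbb F_2^{2n}$ is stationary for the walk, and under it each step is active with probability $1/2$. Hence, from some starting point $x$, the expected number of active steps is at most $p/2$.

The chain rule gives $H(\nu_x)\le p/2$, whereas $H(\mathsf u_x)\ge2n-2$. By entropy continuity and Eq. (E1), $2n-2-p/2\le n\varepsilon_2^\diamond+1$. ∎

### 3. Proof of Theorem 3(b)

We first make the walk mix from almost every starting point. We then prepend a short stage that steers every starting point away from the exceptions. Fix a small $\gamma>0$.

*Step 1: most starting points.* We adapt the second-moment argument of Ref. [24]. Choose $p_1=\lceil(4+4\gamma)n\rceil$ labels independently and uniformly. Fix $x$, with level set $\Omega$. Whatever the past, each step is active with probability $|\Omega|/d^2=\frac12\pm\frac1{2d}$. So the event $\mathcal E$ that at least $n_0=(2+\gamma)n$ steps are active fails with probability $\beta\le2^{-\Omega(n)}$.

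Given the labels, let $\tilde\nu_x(y)$ be the probability that $\mathcal E$ holds and the walk ends at $y$. Consider two walkers started at $x$, with the same random labels and independent coins. Then $\mathbb E\|\tilde\nu_x\|_2^2$ is the probability that both satisfy $\mathcal E$ and that they end together.

In one step, walkers that are together separate with probability $(|\Omega|-1)/(2d^2)$. Walkers at distinct points $y,y'$ merge exactly when the label is $y+y'$ and one of them alone moves, which has probability $1/(2d^2)$. This two-state chain has a nonnegative second eigenvalue, and its stationary probability of being together is $1/|\Omega|$. So, once separated, the walkers end together with probability at most $1/|\Omega|$.

The probability that they never separate and that $\mathcal E$ holds is at most $(\frac12+\frac1{2|\Omega|})^{n_0}\le2^{1-n_0}$. Therefore

$$\mathbb E\|\tilde\nu_x-\mathsf u_x\|_2^2\le2^{1-n_0}+\frac{2\beta}{|\Omega|}.$$

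By Cauchy–Schwarz, for some $c_1>0$,

$$\mathbb E\|\nu_x-\mathsf u_x\|_1\le\beta+\sqrt{2^{1-\gamma n}+2\beta}\le2^{-3c_1n}.$$

The labels fail to span with probability at most $4^n2^{-p_1}$. By Markov's inequality, we can thus fix a spanning sequence for which the exceptional set

$$\mathcal B=\{x:\|\nu_x-\mathsf u_x\|_1>2^{-c_1n}\}$$

has size at most $2^{-c_1n}d^2$.

*Step 2: an initial stage.* Let $\ell=\lfloor\gamma n\rfloor$, and prepend rotations about $Z_{2i-1}$, $Z_{2i}$ and $Z_{2i-1}Z_{2i}$ for $i=1,\dots,\ell$. Such a label $v$ is active exactly when $[x,v]=0$. These generators commute, so this condition does not change during the stage.

The three labels of each triple sum to zero, so at least one is active. From every $x$, the stage therefore ends uniformly on an affine subspace of dimension at least $\ell$.

*Step 3: moving the exceptional set.* Let $O$ be a uniformly random invertible linear map preserving $\chi$. Replacing each label $v_j$ of Step 1 by $O^{-1}v_j$ replaces the exceptional set by $O^{-1}\mathcal B$.

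Fix $k=\lceil6/c_1\rceil$ and linearly independent $y_1,\dots,y_k$. Witt's theorem states that every isometry between subspaces of a nondegenerate quadratic space extends to the whole space. Hence $(Oy_1,\dots,Oy_k)$ is uniform over the independent tuples with the same values of $\chi$ and $[\cdot,\cdot]$.

We count these tuples one vector at a time. The symplectic conditions confine the $i$th vector to an affine subspace of size $2^{1-i}d^2$. The sum of $(-1)^{\chi}$ over any affine subspace has magnitude at most $d$, because $\sum_z(-1)^{\chi(z)+[z,v]}=\pm d$ for every $v$. For large $n$, the number of choices for the $i$th vector is thus at least

$$2^{-i}d^2-d/2-2^{i-1}\ge2^{-k-1}d^2.$$

Consequently,

$$\Pr[Oy_1,\dots,Oy_k\in\mathcal B]\le2^{k(k+1)}2^{-c_1nk}.\tag{E2}$$

Let $\alpha_x(O)$ be the probability that the initial stage, started at $x$, ends in $O^{-1}\mathcal B$. Draw $k$ independent endpoints of this stage. With probability at least $(\alpha_x-2^{k-\ell})_+^k$, they are linearly independent and all lie in $O^{-1}\mathcal B$. Averaging over $O$, Eq. (E2) and Markov's inequality give

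$$\Pr\big[\alpha_x>2^{k-\ell}+2^{-c_1n/2}\big]\le2^{k(k+1)}\,8^{-n}.$$

A union bound over the $4^n$ starting points provides one $O$ with $\max_x\alpha_x\le2^{-\Omega(n)}$. The labels span, so Eq. (E1) is an equality for the combined circuit, and

$$\varepsilon_2^\diamond\le2^{-c_1n}+2\max_x\alpha_x\le2^{-\Omega(n)}.$$

The circuit has $p_1+3\ell\le(4+7\gamma)n+1$ Pauli rotations, each implementable with $O(n)$ gates. ∎
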